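# The smallest change detectable in real time in a sparse linear expectile model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear expectile model with $p$ regressors is fitted on $m$ historical observations and then monitored. For fixed $p$, Ciuperca (2020) detects coefficient changes much larger than $m^{-1/2}$. We determine how far this extends to large $p$ when the false alarm probability is controlled for every coefficient vector. Suppose that the regressors are centred Gaussian with well-conditioned covariance, that the errors have four moments and that $\log p=o(m)$. Suppose also that the historical model has a bounded number of non-zero coefficients, bounded away from zero. For a change of at most $r$ coefficients, occurring in the first quarter of a horizon $T\ge m$, the minimax squared detectable size is of order
$$\min\Big\{\frac1{\sqrt m},\ \frac1m+\frac rT\log\Big(1+\frac1r\sqrt{\frac{pT}m}\Big)\Big\}.$$
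One stopping time attains this rate without knowing $T$, $r$, the covariance or the error law. Thus the boundary $m^{-1/2}$ survives if and only if $r\log(ep/r)=O(T/m)$. Rules that use only unpenalized residuals, or that discard the unselected regressors, cannot improve on the rate for $T=m$ at any horizon.

**Keywords:** real-time change-point detection; expectile; minimax lower bound; open-end procedure; variable selection.

**Subject Classifications:** 62L10; 62C20; 62J07.

## 1. Introduction

A regression model monitored in real time is often fitted on a short historical sample with many candidate regressors, and is then left to run for a long period. Few regressors matter at the start, but a later change can involve any of them. We ask how small such a change can be and still be detected.

We use the scheme of Chu et al. (1996) and Horváth et al. (2004): the first $m$ observations contain no change, and the probability of ever raising a false alarm is controlled. For asymmetric errors, Ciuperca (2020) built two CUSUM statistics from the expectile loss of Newey and Powell (1987). The first uses unpenalized residuals and all $p$ regressors. The second uses adaptive LASSO residuals and only the selected regressors. For fixed $p$, and under conditions on the design, Theorems 3.2 and 3.4 of that paper give consistency against a change from $\beta^0$ to $\beta^1$ such that
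$$m^{1/2}\|\beta^1-\beta^0\|_2\to\infty.\tag{1.1}$$
The condition is the same for closed-end and open-end monitoring. The method is, however, meant for large $p$, and its simulations reach $p=250$ with $m=300$.

We show that for growing $p$ the two kinds of monitoring separate. If at most $r$ coefficients change and the alarm is due within $T\ge m$ new observations, the critical squared size of the change is
$$\psi(m,T,p,r)\equiv\min\Big\{\frac1{\sqrt m},\ \frac1m+\frac rT\log\Big(1+\frac1r\sqrt{\frac{pT}m}\Big)\Big\},\qquad \psi(m,\infty,p,r)\equiv\frac1m.\tag{1.2}$$
The lower bound covers every stopping time whose level holds for all coefficient vectors. It is proved for standard normal regressors and errors with a normal component. The upper bound needs four error moments, an $m^{1/2}$-consistent estimator of $\beta^0$, and well-conditioned i.i.d. regressors, which must be centred Gaussian when $r<p$. For a Gaussian design and a sparse historical model, variable selection supplies such an estimator.

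Hence (1.1) is insufficient for closed-end monitoring when $p\to\infty$, but becomes sufficient again over a long enough horizon, even if every coefficient changes. The reason is that, once $\beta^0$ is well estimated, the monitoring data gradually reveal the direction of the change. The historical sample then has to be consulted in that one direction only.

Let us review the closest work. At $T=m$, (1.2) has the form of the detection rate in sparse regression, including its cap $m^{-1/2}$ (Ingster et al., 2010; Carpentier et al., 2019). Two-sample testing in regression is studied by Gao and Wang (2022). For a posteriori change detection in high-dimensional regression, see Cho et al. (2024) and Cho and Li (2025). Their detection conditions involve the length of the shorter segment, so they show no gain from $T\gg m$.

A trade-off between a large sample that learns a direction and a small sample that is classified is known in Gaussian sequence models. Ingster et al. (2009) found asymptotic boundaries for sparse classification. Gerber and Polyanskiy (2024) obtained, for likelihood-free testing, the product condition that corresponds to the dense case of the second expression in (1.2). Jia and Polyanskiy (2025) treat $\ell_p$ bodies, and Kumar et al. (2026) treat discrete laws with unequal samples. The case $T=\infty$ is related to the idea of Pratt (1961) that a confidence set can be valid everywhere and optimized at one point.

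Those results concern fixed samples. To our knowledge, the resulting gain in change-point monitoring is new, as is the rate (1.2) for regression over all $T\ge m$ and $1\le r\le p$. So is its attainment at all these horizons by one stopping time, with no iterated-logarithm loss.

Section 2 gives the model and two auxiliary results. Section 3 contains the lower bounds and the test statistics, and Section 4 discusses them. All proofs are in Section 5.

## 2. Preliminaries and models

We write $\|v\|_0$ for the number of non-zero components of a vector $v$, and $v_{\mathcal A}$ for its restriction to an index set $\mathcal A$. We use the convention $0/0=0$. For a fixed, known $\tau\in(0,1)$, the expectile loss and its derivative are
$$\rho_\tau(x)=|\tau-\mathbb 1_{x<0}|\,x^2,\qquad g_\tau(x)=2|\tau-\mathbb 1_{x<0}|\,x.$$

The model is
$$Y_i=X_i^\top\beta_i+\varepsilon_i,\qquad i=1,2,\dots,$$
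with $X_i\in\mathbb R^p$ and $\beta_i=\beta^0$ on the historical observations $i\le m$. We test

- $H_0$: $\beta_i=\beta^0$ for all $i$, against
- $H_1$: for some $k^0\ge0$, $\beta_i=\beta^0$ for $i\le m+k^0$, and $\beta_i=\beta^1=\beta^0+\Delta$ afterwards.

The corresponding laws are $\mathbb P_{\beta^0}$ and $\mathbb P_{\beta^0,\beta^1,k^0}$. A stopping time $\hat k$ counts observations after time $m$. It has *level* $\alpha\in(0,1)$ if
$$\mathbb P_\beta[\hat k<\infty]\le\alpha\qquad\text{for every }\beta\in\mathbb R^p.$$
A closed-end rule is included by setting $\hat k=\infty$ when it ends without an alarm. For $T=\infty$, the event $\{\hat k\le T\}$ means $\{\hat k<\infty\}$.

The upper bounds use the following assumptions, in which $\kappa\ge3$ is a constant.

**(B1)** The $X_i$ are i.i.d., with $\mathbb E[(X^\top v)^2]\ge1/\kappa$ and $\mathbb E[(X^\top v)^4]\le\kappa$ for every unit vector $v$.

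**(B2)** The $\varepsilon_i$ are i.i.d. and independent of the regressors, with $\mathbb E[\varepsilon^4]\le\kappa$ and $\mathbb E[g_\tau(\varepsilon)]=0$.

**(B3)** $X\sim\mathcal N(0,\Omega)$, where $\Omega$ may be unknown.

The lower bounds are proved in the following model.

**(G)** The $X_i$ are i.i.d. $\mathcal N(0,I_p)$ and $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$. Here the $\varepsilon_i'$ are i.i.d. $\mathcal N(0,1)$, the $\varepsilon_i''$ are i.i.d. with any law, and the three sequences are independent.

Model (G) satisfies (B1) and (B3), and allows asymmetric errors satisfying (B2).

Unlike Ciuperca (2020), we take a random design. This is needed when $p>m$. With a deterministic design, a change at $k^0=0$ in the kernel of the historical design matrix produces exactly the null law $\mathbb P_{\beta^1}$, whatever its size.

For $m\ge6$ put $n=\lfloor m/6\rfloor$, so that $n\ge m/12$. The first $m-n$ historical observations give an estimator $\tilde\beta$ of $\beta^0$. The last $n$ form the *reference sample*.

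One choice of $\tilde\beta$ is to select variables and refit. With $\lambda=(\log(2p)/m)^{1/4}$, let
$$\check\beta\in\operatorname*{arg\,min}_\beta\Big\{\frac1{m-n}\sum_{i=1}^{m-n}\rho_\tau(Y_i-X_i^\top\beta)+\lambda\|\beta\|_1\Big\}.$$
Let $\tilde\beta$ be the unpenalized expectile estimator, on the same observations, supported on $\{j:|\check\beta_j|>\lambda^{1/2}\}$. For fixed $s\ge1$ and $b>0$, define
$$\mathcal B(s,b)\equiv\{\beta\in\mathbb R^p:\ \|\beta\|_0\le s,\ |\beta_j|\ge b\text{ whenever }\beta_j\ne0\}.$$
The next result is of a standard type; compare Gu and Zou (2016).

**Proposition 2.1.** *Assume (B1)–(B3) and $\log p=o(m)$. For every $\eta>0$ there is $K_0$ such that, for all large $m$ and all $\beta^0\in\mathcal B(s,b)$, this estimator satisfies*
$$\mathbb P\big[\|\tilde\beta-\beta^0\|_2>K_0m^{-1/2}\big]\le\eta.\tag{2.1}$$

Our statistics are self-normalized sums. Put $z(\alpha)=\sqrt{2\log(1/\alpha)}$. Part (i) below is the classical symmetry argument; see Efron (1969).

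**Lemma 2.1.** *Let $D_1,\dots,D_n$ be i.i.d. and let $\Lambda=\sum_iD_i/(\sum_iD_i^2)^{1/2}$.*

*(i) If $D_1$ is symmetric, then $\mathbb P[\Lambda>z(\alpha)]\le\alpha$.*

*(ii) If $D_1$ has mean $\mu>0$ and variance $\sigma^2$, then for $x>0$,*
$$\mathbb P[\Lambda\le x]\le\frac{4(1+x^2)}n\Big(1+\frac{\sigma^2}{\mu^2}\Big).$$

## 3. Lower bounds and test statistics

### 3.1. A lower bound for all stopping times

**Theorem 3.1.** *Assume (G). Let $1\le m\le T\le\infty$, $1\le r\le p$, $0<\nu\le1/12$ and $\beta^0\in\mathbb R^p$. For every stopping time $\hat k$ there is a vector $\Delta$ with*
$$\|\Delta\|_0\le r,\qquad\|\Delta\|_2^2=\nu\,\psi(m,T,p,r),$$
*such that*
$$\mathbb P_{\beta^0,\beta^0+\Delta,0}[\hat k\le T]\le\mathbb P_{\beta^0+\Delta}[\hat k\le T]+\sqrt{2\nu}.$$
*In particular, if $\hat k$ has level $\alpha$, its power against this change is at most $\alpha+\sqrt{2\nu}$.*

The stopping time may be designed for the given $\beta^0$, $T$, $r$ and error law. Its level is used only at the post-change vector: the rule should stay silent if the post-change model has been in force from the start.

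### 3.2. Test statistics attaining the bound

Let $f(x,y)$ be a real function and $B$ a block of at least $n$ monitoring observations. For $i=1,\dots,n$, let $D_i$ be the value of $f$ at the $i$-th observation of $B$ minus its value at the $i$-th reference observation. Define
$$\Lambda(f,B)\equiv\sum_{i=1}^nD_i\Big/\Big(\sum_{i=1}^nD_i^2\Big)^{1/2}.$$
We run two rules in parallel.

**Rule based on the expectile loss.** Let $f_*(x,y)=\rho_\tau(y-x^\top\tilde\beta)$. Cut the monitoring data into consecutive blocks $B_1,B_2,\dots$ of length $n$, and set
$$\hat k_1\equiv\inf\Big\{Kn:\ K\ge1,\ \ \sum_{l=1}^K\mathbb 1_{\Lambda(f_*,B_l)>z(\alpha/8)}\ge K/4\Big\}.$$

**Rule based on the expectile scores.** Let $S_t(x)=\operatorname{sgn}(x)(|x|-t)_+$, applied componentwise to vectors. For $l=0,1,\dots$ put $n_l=2^ln$. Stage $l$ cuts the observations $m+3n_l+1,\dots,m+6n_l$ into three consecutive blocks $I_{l,1},I_{l,2},I_{l,3}$ of length $n_l$, and proceeds as follows.

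1. Compute $V_l=n_l^{-1/2}\sum_{i\in I_{l,1}}g_\tau(Y_i-X_i^\top\tilde\beta)X_i$. For integers $t\ge0$, put
$$v_{l,t}=\frac{S_t(V_l)}{\|S_t(V_l)\|_2},\qquad f_{l,t}(x,y)=g_\tau(y-x^\top\tilde\beta)\,x^\top v_{l,t}.$$

2. Compute
$$M_l=\max_{t\ge0}\Big\{\frac1{n_l}\sum_{i\in I_{l,2}}f_{l,t}(X_i,Y_i)-\frac t{\sqrt{n_l}}\Big\},$$
and let $f_l$ be the function $f_{l,t}$ at the smallest maximizer. The maximum exists because $f_{l,t}=0$ for $t\ge\|V_l\|_\infty$.

3. Let $j-1$ be the number of tests performed at earlier stages. If $m^{1/2}M_l<j$, perform no test. Otherwise perform test number $j$, which rejects when
$$\Lambda(f_l,I_{l,3})>z_j\equiv z\Big(\frac\alpha{2j(j+1)}\Big).$$

Let $\hat k_2=6n_l$ for the first stage $l$ at which a test rejects, and $\hat k_2=\infty$ if there is none. Our stopping time is
$$\hat k_m\equiv\min(\hat k_1,\hat k_2).$$

Projection on a soft-thresholded direction is used for change-points by Wang and Samworth (2018). Step 3 consults the reference sample only when the evidence passes a rising threshold, in the spirit of the Ladder of Blum and Hardt (2015). It avoids a union bound over all stages, which would introduce a factor $\log\log(T/m)$.

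Under $H_0$ the level needs neither moments, nor sparsity, nor correct selection.

**Theorem 3.2.** *Let $m\ge6$, and let $\tilde\beta$ be any estimator computed from the first $m-n$ observations. If the pairs $(X_i,Y_i)$, $i\ge1$, are i.i.d., then $\mathbb P[\hat k_m<\infty]\le\alpha$.*

Under $H_1$ the stopping time matches Theorem 3.1.

**Theorem 3.3.** *Assume (B1), (B2), and either (B3) or $r=p$. Let $\tilde\beta$ be any estimator, computed from the first $m-n$ observations, that satisfies (2.1) for some $K_0$ and $\eta\in(0,1)$. There is a constant $C_*$, depending only on $\alpha,\eta,K_0,\kappa,\tau$, such that*
$$\mathbb P_{\beta^0,\beta^0+\Delta,k^0}[\hat k_m\le T]\ge1-2\eta$$
*whenever*
$$C_*\le m\le T\le\infty,\qquad k^0\le T/4,\qquad\|\Delta\|_0\le r,\qquad\|\Delta\|_2^2\ge C_*\,\psi(m,T,p,r).$$

We can now say exactly when condition (1.1) remains sufficient.

**Corollary 3.1.** *Assume (G) and (B2), and fix $\alpha$, $s$ and $b$. Let $p$, $r\le p$ and $T\in[m,\infty]$ depend on $m$, with $\log p=o(m)$. The following statements are equivalent.*

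*(i) Some sequence of level $\alpha$ stopping times has power by time $T$ tending to one against every sequence of changes with $\beta^0\in\mathcal B(s,b)$, $k^0\le T/4$, $\|\Delta\|_0\le r$ and $m^{1/2}\|\Delta\|_2\to\infty$.*

*(ii) The sequence $(m/T)\,r\log(ep/r)$ is bounded.*

*Moreover, (ii) implies (i) under (B1)–(B3) alone, with the stopping times $\hat k_m$.*

### 3.3. Unpenalized residuals and discarded regressors

The stopping time $\hat k_m$ uses selection to form the residuals, but keeps watching all the regressors. Each statistic of Ciuperca (2020) has only one of these two features. The next theorem shows that neither kind of rule, once calibrated to level $\alpha$, can improve on the closed-end rate.

**Theorem 3.4.** *Assume (G). Let $\hat k$ have level $\alpha$, and let $0<\nu\le1/12$ and $1\le r\le p$.*

*(i) For every $\beta^1$ there is $\Delta$ with $\|\Delta\|_0\le r$ and $\|\Delta\|_2^2=\nu\,\psi(m,m,p,r)$ such that*
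$$\mathbb P_{\beta^1-\Delta,\beta^1,0}[\hat k<\infty]\le\alpha+\sqrt{2\nu}.$$
*If $\hat k$ is invariant under all maps $(Y_i)\mapsto(Y_i+X_i^\top h)$, $h\in\mathbb R^p$, the same bound holds for $\mathbb P_{\beta^0,\beta^0+\Delta,0}[\hat k<\infty]$ at every $\beta^0$.*

*(ii) Suppose that $\hat k$ depends on the monitoring data only through $(Y_i,X_{i,\hat{\mathcal A}})$, where $\hat{\mathcal A}$ is computed from the historical data. Let $\beta^0$ have support $\mathcal A^0$ of size $s\le p-r$, and suppose that $\mathbb P_{\beta^0}[\hat{\mathcal A}\subseteq\mathcal A^0]\ge1-\eta$. Then there is $\Delta$ with $\|\Delta\|_0\le r$ and $\|\Delta\|_2^2=\nu\,\psi(m,m,p-s,r)$ such that*
$$\mathbb P_{\beta^0,\beta^0+\Delta,0}[\hat k<\infty]\le\alpha+\eta+\sqrt{2\nu}.$$

For $p\le m$, every rule computed from the regressors and the unpenalized expectile residuals has the invariance in (i). Part (i) with $\beta^1=0$ and $r=1$ also shows that Corollary 3.1 needs some lower bound on the non-zero historical coefficients when $p\to\infty$.

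## 4. Discussion

For unrestricted changes ($r=p$), the order of $\psi^{1/2}$ is as follows.

| Horizon | Smallest detectable size of the change |
|---|---|
| $m\le T\le p$ | $m^{-1/4}$ |
| $\max(m,p)\le T\le mp$ | $(p/(mT))^{1/4}$ |
| $T\ge mp$ | $m^{-1/2}$ |

The first row shows an abrupt transition when $p\gg m$. An immediate change of size $Cm^{-1/4}$, with $C$ large, is found within $m$ observations. One of size $cm^{-1/4}$, with $c$ small, can require more than $p$.

For $p\ge2s$, the invariant and discarding rules of Theorem 3.4 cannot go below order $\min(m,p)^{1/4}m^{-1/2}$ at any horizon. When also $p\ge m$ and $T\ge mp$, they lose at least a factor of order $m^{1/4}$. For a polynomial horizon $T=m^\gamma$ with $\gamma\ge1$, Corollary 3.1 says that (1.1) suffices for unrestricted changes exactly when $p=O(m^{\gamma-1})$.

These are statements about rates, and the constant $C_*$ is not optimized. The bound is minimax over $k^0\le T/4$; we do not claim optimality at each later change-point separately. Horizons shorter than $m$ and a growing number of active historical coefficients are not treated. Since $\hat k_m\ge\lfloor m/6\rfloor$, a user who also wants a quick reaction to large changes should run a conventional CUSUM beside it and divide the level between the two.

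## 5. Proofs

Throughout, $\delta=\|\Delta\|_2$ and
$$R\equiv\frac1r\sqrt{\frac{pT}m},\qquad\psi_0\equiv\frac1m+\frac rT\log(1+R),$$
so that $\psi=\min(m^{-1/2},\psi_0)\ge1/m$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\tau$ and may change from line to line.

The function $g_\tau$ is piecewise linear with slopes $2\tau$ and $2(1-\tau)$. Thus, with $\underline c=\min(\tau,1-\tau)$,
$$\underline c\,y^2\le\rho_\tau(x+y)-\rho_\tau(x)-g_\tau(x)y\le y^2.\tag{5.1}$$
Define
$$\ell(u)=\mathbb E[\rho_\tau(\varepsilon+X^\top u)-\rho_\tau(\varepsilon)],\qquad\theta(u)=\mathbb E[g_\tau(\varepsilon+X^\top u)X].$$
Under (B1) and (B2) we have $\theta(0)=0$. The slope bounds and the Cauchy–Schwarz inequality then give, for all $u$ and all $\|v\|_2\le1$,
$$c\|u\|_2^2\le\ell(u)\le C\|u\|_2^2,\qquad u^\top\theta(u)\ge c\|u\|_2^2,\qquad\|\theta(u)\|_2\le C\|u\|_2,\tag{5.2}$$
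$$\mathbb E[\rho_\tau(\varepsilon+X^\top u)^2]\le C(1+\|u\|_2^4),\qquad\mathbb E[g_\tau(\varepsilon+X^\top u)^2(X^\top v)^2]\le C(1+\|u\|_2^2).\tag{5.3}$$

**Proof of Proposition 2.1.** Put $m'=m-n$, let $\mathcal A$ be the support of $\beta^0$, and set
$$U=\frac1{m'}\sum_{i\le m'}g_\tau(\varepsilon_i)X_i,\qquad\hat\Omega=\frac1{m'}\sum_{i\le m'}X_iX_i^\top.$$
Given the errors, $U$ is centred Gaussian. Hence $\mathbb E\|U\|_\infty\le C\lambda^2$, and $\|U\|_\infty\le\lambda/2$ with probability tending to one. On this event, (5.1) shows that $h=\check\beta-\beta^0$ satisfies
$$\underline c\,h^\top\hat\Omega h\le U^\top h+\lambda(\|h_{\mathcal A}\|_1-\|h_{\mathcal A^c}\|_1)\le\tfrac\lambda2(3\|h_{\mathcal A}\|_1-\|h_{\mathcal A^c}\|_1).\tag{5.4}$$
In particular $\|h\|_1\le4\sqrt s\,\|h\|_2$.

Theorem 1 of Raskutti et al. (2010) states that, for a Gaussian design and universal constants $c',c''>0$, with probability at least $1-c'e^{-c''m'}$,
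$$(v^\top\hat\Omega v)^{1/2}\ge\tfrac14(v^\top\Omega v)^{1/2}-9\big(\max_j\Omega_{jj}\,\log p/m'\big)^{1/2}\|v\|_1\quad\text{for all }v.$$
For large $m$ this gives $v^\top\hat\Omega v\ge c\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\,\|v\|_2$. By (5.4), $\|h\|_2\le C\sqrt s\,\lambda$. This is eventually smaller than $\min(\lambda^{1/2},b-\lambda^{1/2})$, so the selected set is $\mathcal A$.

The first inequality in (5.4), applied to the refit and without penalty, now gives $\|\tilde\beta-\beta^0\|_2\le C\|U_{\mathcal A}\|_2$. Since $\mathbb E\|U_{\mathcal A}\|_2^2\le Cs/m$, Markov's inequality concludes. All bounds are uniform over $\mathcal B(s,b)$. ∎

**Proof of Lemma 2.1.** For (i), condition on the $|D_i|$ and apply Hoeffding's inequality to the independent signs. For (ii), $\Lambda>x$ holds if $\sum D_i>n\mu/2$ and $x^2\sum D_i^2<n^2\mu^2/4$. By the inequalities of Chebyshev and Markov, these fail with probabilities at most $4\sigma^2/(n\mu^2)$ and $4x^2(\sigma^2+\mu^2)/(n\mu^2)$. ∎

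For the lower bounds we use the following prior $\pi$. Take $r$ disjoint groups of $d=\lfloor p/r\rfloor\ge p/(2r)$ coordinates. Independently in each group, choose one coordinate uniformly and give it the value $\pm a$ with a uniform sign, where $a=\delta/\sqrt r$. All other coordinates are zero. Then $\|\Delta\|_0=r$ and $\|\Delta\|_2=\delta$.

Let $P_\Delta$ be the law of one pair $(X,Y)$ with $X\sim\mathcal N(0,I_p)$ and $Y\mid X\sim\mathcal N(X^\top\Delta,1)$.

**Lemma 5.1.** *Let $\delta^2\le1/12$ and $\Delta\sim\pi$. Let $\hat\Delta_N$ be the posterior mean given $N$ observations from $P_\Delta$, and put $x=N\delta^2/r$. Then*
$$\mathbb E\|\hat\Delta_N\|_2^2\le\delta^2\min\{1,\ 4(r/p)\,xe^{3x}\}.$$

**Proof.** The bound $\delta^2$ is Jensen's inequality. For the other bound, fix a group and label its coordinates $1,\dots,d$. By Jensen's inequality again, revealing $\Delta$ outside the group can only increase the expected squared norm of the posterior mean within it. We may therefore subtract the contribution of the other groups from the responses.

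Put $W_j=\sum_{i\le N}X_{ij}^2\sim\chi_N^2$. The likelihood ratios of the $2d$ possibilities with respect to the zero vector are
$$L_j^\pm=\exp\Big(\pm a\sum_{i\le N}X_{ij}Y_i-a^2W_j/2\Big).$$
Let $\bar L$ be their average and $\bar W=d^{-1}\sum_jW_j$. The posterior mean of $\Delta_j$ is $a(L_j^+-L_j^-)/(2d\bar L)$, and $\bar L$ is the marginal density of the data. The group therefore contributes at most
$$\frac{a^2}{4d}\,\mathbb E_0\frac{(L_1^+-L_1^-)^2}{\bar L},$$
where $\mathbb E_0$ is the expectation under the zero vector.

The arithmetic–geometric mean inequality gives $\bar L\ge e^{-a^2\bar W/2}$. Given the regressors, $(L_1^+-L_1^-)^2$ has $\mathbb E_0$-mean $4\sinh(a^2W_1)\le4a^2W_1e^{a^2W_1}$. So the contribution is at most
$$\frac{a^4}d\,\mathbb E\big[W_1e^{a^2(W_1+\bar W/2)}\big]\le\frac{a^4}d\,(\mathbb EW_1^2)^{1/2}\big(\mathbb Ee^{a^2(2W_1+\bar W)}\big)^{1/2}.$$
We have $\mathbb EW_1^2\le3N^2$. Since $(2W_1+\bar W)/3$ is a convex combination of the $W_j$ and $6a^2\le1/2$,
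$$\mathbb Ee^{a^2(2W_1+\bar W)}\le\mathbb Ee^{3a^2W_1}=(1-6a^2)^{-N/2}\le e^{6Na^2}.$$
Summing over the $r$ groups gives $\sqrt3\,\delta^2xe^{3x}/d$, which proves the claim. ∎

Next draw $\Delta\sim\pi$ and consider two laws for $m+k$ observations, independent given $\Delta$. Under $P_{m,k}$ all of them come from $P_\Delta$. Under $Q_{m,k}$ the first $m$ come from $P_0$ and the last $k$ from $P_\Delta$.

**Lemma 5.2.** *Let $m\le T<\infty$, $0\le k\le T$, $0<\nu\le1/12$ and $\delta^2=\nu\,\psi(m,T,p,r)$. The total variation distance between $P_{m,k}$ and $Q_{m,k}$ is at most $\sqrt{2\nu}$.*

**Proof.** Note that $\delta^2\le1/12$. Let $\Delta,\Delta'$ have norm $\delta$, and put $q=\Delta^\top\Delta'$. The non-zero eigenvalues of the quadratic form $x\mapsto(x^\top\Delta)(x^\top\Delta')$ are among $(q\pm\delta^2)/2$. Therefore
$$\int\frac{dP_\Delta}{dP_0}\frac{dP_{\Delta'}}{dP_0}\,dP_0=\mathbb Ee^{(X^\top\Delta)(X^\top\Delta')}=\big((1-q)^2-\delta^4\big)^{-1/2}\le1+q+5\delta^4.\tag{5.5}$$
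For the last step put $w=2q+\delta^4$. Then $|w|\le2.1\,\delta^2\le1/4$ and $(1-q)^2-\delta^4\ge1-w$, and on this range $(1-w)^{-1/2}\le1+w/2+w^2$.

Apply the chain rule for the Kullback–Leibler divergence, revealing the last $k$ observations first. They have the same law under both measures and contribute nothing. Then reveal the first $m$ observations one at a time. Given the $N$ observations already revealed, the next one has law $P_0$ under $Q_{m,k}$. Under $P_{m,k}$ its law is the posterior mixture of the $P_\Delta$.

Integrate (5.5) over two independent posterior draws. The chi-square divergence of this mixture from $P_0$, and hence its Kullback–Leibler divergence, is at most $\|\hat\Delta_N\|_2^2+5\delta^4$.

Put $y=T\delta^2/r$. We have $N\le2T$, $m\delta^2r/p=y/R^2$ and $m\delta^4\le\nu^2$. Lemma 5.1 gives
$$\mathrm{KL}(P_{m,k}\,\|\,Q_{m,k})\le\min\{m\delta^2,\ 8y^2e^{6y}/R^2\}+5\nu^2.$$
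Since $\delta^2\le\nu\psi_0$, either $m\delta^2\le2\nu$ or $y\le2\nu\log(1+R)$. In the second case,
$$ye^{3y}\le2\nu(1+R)^{1/2}\log(1+R)\le2\nu R.$$
The divergence is thus at most $\max(2\nu,32\nu^2)+5\nu^2\le4\nu$. Pinsker's inequality concludes. ∎

**Proof of Theorem 3.1.** Let $T<\infty$. Add $X_i^\top\beta^0+\varepsilon_i''$ to each response. This maps $P_{m,T}$ and $Q_{m,T}$ to the $\pi$-mixtures of $\mathbb P_{\beta^0+\Delta}$ and $\mathbb P_{\beta^0,\beta^0+\Delta,0}$, restricted to the first $m+T$ observations. It cannot increase the total variation distance. By Lemma 5.2,
$$\int\big(\mathbb P_{\beta^0,\beta^0+\Delta,0}[\hat k\le T]-\mathbb P_{\beta^0+\Delta}[\hat k\le T]\big)\,d\pi(\Delta)\le\sqrt{2\nu},$$
so some $\Delta$ in the support of $\pi$ has the required property.

For $T=\infty$, take any $\Delta$ with $\|\Delta\|_0\le r$ and $\delta^2=\nu/m$. The two product laws differ only in their first $m$ factors. Their Kullback–Leibler divergence is at most $m\delta^2/2=\nu/2$, and Pinsker's inequality applies again. ∎

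**Proof of Theorem 3.2.** Let $\phi_l$ be the indicators in the definition of $\hat k_1$. Given $\tilde\beta$, the differences $D_i$ are i.i.d. and symmetric, so $\mathbb E\phi_1\le\alpha/8$ by Lemma 2.1(i). Given the historical data, the $\phi_l$ are i.i.d. They are therefore exchangeable, and their averages form a non-negative reverse martingale. Doob's maximal inequality gives
$$\mathbb P[\hat k_1<\infty]\le4\,\mathbb E\phi_1\le\alpha/2.$$

For the second rule, let the stages continue after an alarm. Let $\mathcal G$ be the $\sigma$-field generated by the first $m-n$ observations and all the blocks $I_{l,1}$ and $I_{l,2}$. Whether test $j$ is performed, at which stage, and with which function, are all determined by $\mathcal G$. The reference sample and the blocks $I_{l,3}$ are independent of $\mathcal G$. By Lemma 2.1(i), test $j$ rejects with conditional probability at most $\alpha/(2j(j+1))$. These bounds sum to $\alpha/2$. ∎

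The next lemma shows that step 1 finds a direction with enough signal, although its correlation with $\Delta$ may tend to zero.

**Lemma 5.3.** *Assume (B1), (B2), and either (B3) or $r=p$. For $\eta\in(0,1)$ there are constants $c_1\in(0,1/2]$ and $A_0\ge1$, depending only on $\eta,\kappa,\tau$, with the following property. Suppose that*
$$A\ge A_0,\quad m\le T<\infty,\quad N\ge T/12,\quad\|\Delta\|_0\le r,\quad A^2\psi_0\le\delta^2\le1,\quad\|u-\Delta\|_2\le c_1\delta.$$
*Let $V=N^{-1/2}\sum_{i\le N}g_\tau(\varepsilon_i+X_i^\top u)X_i$. Then there is a non-random integer $t\ge0$ such that, with probability at least $1-\eta$,*
$$\frac{S_t(V)^\top\theta(u)}{\|S_t(V)\|_2}\ge c_1A\Big(\frac1{\sqrt m}+\frac t{\sqrt N}\Big).$$

**Proof.** Here constants may also depend on $\eta$. Write $\theta=\theta(u)$ and $H=\sqrt N\,\delta$. Since $\delta/2\le\|u\|_2\le2\delta$, (5.2) gives $c\delta\le\|\theta\|_2\le C\delta$.

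*Step 1.* We show that there are constants $c_0,C_0>0$ such that, if $H\ge C_0(1+t\sqrt r)$, then with probability at least $1-\eta$,
$$S_t(V)^\top\theta\ge cH\delta,\qquad\|S_t(V)\|_2\le C\big(H+\sqrt p\,e^{-c_0t^2}\big).\tag{5.6}$$
We prove this for $t=0$ in general, and for every $t$ under (B3).

Let $t=0$. By (5.3), $V-\sqrt N\theta$ is centred with covariance at most $CI_p$. With probability at least $1-\eta$, its norm is at most $C\sqrt p$ and its inner product with $\theta$ is at least $-C\|\theta\|_2$. This gives (5.6).

Now assume (B3), and put
$$\zeta_i=\frac{X_i^\top u}{(u^\top\Omega u)^{1/2}},\qquad w=\frac{\Omega u}{(u^\top\Omega u)^{1/2}},\qquad g_i=g_\tau(\varepsilon_i+X_i^\top u).$$
Then $\|w\|_2\le C$. The vector $X_i-\zeta_iw$ has law $\mathcal N(0,\Omega-ww^\top)$ and is independent of $(\varepsilon_i,\zeta_i)$, which determines $g_i$. Hence $\theta=\mu w$, where $\mu=\mathbb E[g_1\zeta_1]=u^\top\theta/(u^\top\Omega u)^{1/2}$ lies in $[c\delta,C\delta]$.

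Given all the $(\varepsilon_i,\zeta_i)$, we have $V=\xi w+G$, with
$$\xi=N^{-1/2}\sum_ig_i\zeta_i,\qquad G\sim\mathcal N\Big(0,\ N^{-1}\sum_ig_i^2\,(\Omega-ww^\top)\Big).$$
By (5.3), with probability at least $1-\eta/2$, we have $|\xi-\sqrt N\mu|\le C$ and the covariance of $G$ is at most $\sigma_0^2I_p$, for a constant $\sigma_0$. We work conditionally on this event. If $C_0$ is large, then $cH\le\xi\le CH$.

Let $\mathcal S$ be the support of $\Delta$. Since $w^\top u=(u^\top\Omega u)^{1/2}\ge c\delta$, for small enough $c_1$ we have
$$\|w_{\mathcal S}\|_2\ge w^\top\Delta/\delta\ge(w^\top u-\|w\|_2\,c_1\delta)/\delta\ge c.$$
Each $G_j$ is symmetric, and $S_t$ is odd and non-decreasing. So $\mathbb E[w_jS_t(\xi w_j+G_j)]\ge0$ for every $j$. For $j\in\mathcal S$ we use instead $|S_t(x)-x|\le t$, which bounds this expectation below by $\xi w_j^2-t|w_j|$. Summing,
$$\mathbb E[w^\top S_t(V)]\ge cH-Ct\sqrt r.$$
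The map $G\mapsto w^\top S_t(\xi w+G)$ is $\|w\|_2$-Lipschitz. By the Gaussian Poincaré inequality its variance is at most $\sigma_0^2\|w\|_2^2$. Chebyshev's inequality and multiplication by $\mu$ give the first part of (5.6), with conditional failure probability at most $\eta/4$.

For the second part, $\|S_t(V)\|_2\le\xi\|w\|_2+\|S_t(G)\|_2$. A standard normal $Z$ satisfies $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. Hence
$$\mathbb E\|S_t(G)\|_2^2\le p\,\sigma_0^2e^{-t^2/(2\sigma_0^2)}.$$
Markov's inequality, with failure probability $\eta/4$, completes (5.6) with $c_0=1/(4\sigma_0^2)$.

*Step 2.* We choose $t$ such that
$$H\ge cA(1+t\sqrt r),\qquad\frac{T\delta^2}{rR}\,e^{c_0t^2}\ge cA^2(1+t).\tag{5.7}$$
The assumption $\delta^2\ge A^2\psi_0$ gives $m\delta^2\ge A^2$ and $T\delta^2\ge A^2r\log(1+R)$. In particular $H^2\ge(A^2/12)\max\{1,r\log(1+R)\}$.

- If $R\le1$, take $t=0$ and use $\log(1+R)\ge R/2$.
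- If $R>1$ and $r=p$, take $t=0$ and use $T/(rR)=mR\ge m$.
- If $R>1$ and $r<p$, then (B3) holds. Take $t=\lceil(2\log(1+R)/c_0)^{1/2}\rceil$. Then $t^2\le C\log(1+R)$ and $e^{c_0t^2}\ge Re^{c_0t^2/2}\ge cR(1+t)$.

In each case (5.7) holds, so Step 1 applies once $A_0$ is large. Also $\sqrt{N/p}\ge T/(4rR\sqrt m)$. Thus (5.6) and (5.7) give
$$\frac{S_t(V)^\top\theta}{\|S_t(V)\|_2}\ge c\min\Big\{\delta,\ \sqrt{N/p}\;\delta^2e^{c_0t^2}\Big\}\ge c\min\Big\{\delta,\ \frac{A^2(1+t)}{\sqrt m}\Big\}.$$
Finally, $\delta\ge A/\sqrt m$, $\delta=H/\sqrt N\ge cAt/\sqrt N$ and $N\ge m/12$. So both terms of the minimum are at least $cA(m^{-1/2}+tN^{-1/2})$. The lemma follows, after decreasing $c_1$ if necessary. ∎

**Proof of Theorem 3.3.** We find $A\ge2$ such that the conclusion holds for finite $T$ whenever $m\ge A^4$ and $\delta^2\ge A^2\psi$. Then $C_*=A^4$ works. This also covers $T=\infty$, since some finite $T\ge\max(m,4k^0)$ has $\psi\le2/m$.

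Condition on the first $m-n$ observations, and suppose that $u_0=\beta^0-\tilde\beta$ satisfies $\|u_0\|_2\le K_0m^{-1/2}$. By (2.1), it suffices to bound the conditional probability of $\{\hat k_m>T\}$ by $\eta$. Put $u_1=u_0+\Delta$. The residuals are $\varepsilon_i+X_i^\top u_0$ before the change and $\varepsilon_i+X_i^\top u_1$ after it. Note that $\|u_0\|_2\le K_0\delta/A$.

*Case 1: $\delta\ge Am^{-1/4}$.* Consider a block $B_l$ lying entirely after the change. For large $A$, (5.2) and (5.3) show that the differences in $\Lambda(f_*,B_l)$ have mean $\ell(u_1)-\ell(u_0)\ge c\delta^2$ and variance at most $C(1+\delta^4)$. By Lemma 2.1(ii),
$$\mathbb P[\Lambda(f_*,B_l)\le z(\alpha/8)]\le C\big(1+z(\alpha/8)^2\big)\frac{1+\delta^{-4}}m\le C\big(1+z(\alpha/8)^2\big)A^{-4}.$$
This is at most $\eta/2$ for large $A$.

Let $K=\lfloor T/n\rfloor\ge6$. At most $(K+1)/4+1\le K/2$ of the first $K$ blocks contain a pre-change observation. If $\hat k_1>T$, more than half of the remaining blocks fail to exceed the threshold. By Markov's inequality this has probability at most $\eta$.

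*Case 2: $\delta<Am^{-1/4}$.* Then $\delta\le1$ and $\psi=\psi_0$. For $A\ge K_0$, both $u_0$ and $u_1$ have norm at most $2$. We choose constants $K_1$, $J$ and $A$, in this order, and again let the stages continue after an alarm.

For $f=f_{l,t}$, let $\mu_0(f)=v_{l,t}^\top\theta(u_0)$ and $\mu_1(f)=v_{l,t}^\top\theta(u_1)$ be its means before and after the change. Let $\omega_l$ be the proportion of post-change observations in $I_{l,2}$, and put $\bar\mu_l(f)=(1-\omega_l)\mu_0(f)+\omega_l\mu_1(f)$. By (5.2), if $K_1$ is large,
$$|\mu_0(f_{l,t})|\le K_1/\sqrt m\qquad\text{for all }l,t.\tag{5.8}$$

Let $E_1$ be the event that, for all $l$ and $t$,
$$\Big|\frac1{n_l}\sum_{i\in I_{l,2}}f_{l,t}(X_i,Y_i)-\bar\mu_l(f_{l,t})\Big|\le\frac t{\sqrt{n_l}}+\frac{K_1}{\sqrt m}.\tag{5.9}$$
Given $I_{l,1}$, the average in (5.9) has mean $\bar\mu_l(f_{l,t})$ and variance at most $C/n_l$. Put $y_l=K_1\sqrt{n_l/m}\ge K_12^{l/2}/4$. For $K_1\ge4$, Chebyshev's inequality gives
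$$\mathbb P[E_1^c]\le\sum_{l\ge0}\sum_{t\ge0}\frac C{(t+y_l)^2}\le\sum_{l\ge0}\frac C{y_l}\le\frac C{K_1}.$$
Fix $K_1$ so that this is at most $\eta/3$ and (5.8) holds. Let $J\ge4K_1$ be an integer, to be fixed below.

Let $l^*$ be the largest $l$ with $6n_l\le T$. Then $n_{l^*}>T/12$ and $3n_{l^*}>k^0$, so stage $l^*$ lies entirely after the change. Apply Lemma 5.3 to $I_{l^*,1}$, with $u=u_1$ and with $\eta/3$ in place of $\eta$. If $A\ge\max(A_0,K_0/c_1,2J/c_1)$, there are an integer $t$ and an event $E_2\in\mathcal G$, of probability at least $1-\eta/3$, on which
$$\mu_1(f_{l^*,t})\ge2J/\sqrt m+2t/\sqrt{n_{l^*}}.$$
Here $\mathcal G$ is the $\sigma$-field from the proof of Theorem 3.2.

On $E_1\cap E_2$ we have $\sqrt m\,M_{l^*}\ge2J-K_1\ge J$. Let $\hat l\le l^*$ be the first stage with $\sqrt m\,M_l\ge J$. Every earlier test has a number smaller than $J$. Therefore a test is performed at stage $\hat l$, and its number is at most $J$.

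By (5.9) and (5.8), the function $f=f_{\hat l}$ used in this test satisfies
$$\bar\mu_{\hat l}(f)\ge(J-K_1)/\sqrt m>\mu_0(f).$$
It follows that $\omega_{\hat l}>0$, so $I_{\hat l,3}$ lies entirely after the change. It also follows that $\mu_1(f)\ge\bar\mu_{\hat l}(f)$, whence
$$\mu_1(f)-\mu_0(f)\ge(J-2K_1)/\sqrt m\ge J/(2\sqrt m).$$

The events $E_1$ and $E_2$, the stage $\hat l$ and the function $f$ are determined by $\mathcal G$. Given $\mathcal G$, the differences in $\Lambda(f,I_{\hat l,3})$ are therefore i.i.d., with mean at least $J/(2\sqrt m)$ and variance at most $C$. Since $m\ge A^4\ge J^2$, Lemma 2.1(ii) bounds the conditional probability that the test does not reject by
$$C(1+z_J^2)/J^2.$$
As $z_J^2=2\log(2J(J+1)/\alpha)$, we can fix $J$ so that this is at most $\eta/3$. We then fix $A$. Hence $\hat k_2\le6n_{l^*}\le T$ with probability at least $1-\eta$. ∎

**Proof of Corollary 3.1.** If $m\psi$ is bounded, Proposition 2.1 and Theorems 3.2 and 3.3 give (i), under (B1)–(B3).

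Suppose instead that $m\psi\to\infty$ along a subsequence. Fix $\nu\le1/12$ with $\alpha+\sqrt{2\nu}<1$. Along that subsequence, Theorem 3.1 gives changes with $m\delta^2\to\infty$ and power at most $\alpha+\sqrt{2\nu}$. Completing the sequence with changes of norm one shows that (i) fails.

It remains to show that $m\psi$ is bounded if and only if (ii) holds. Indices with $T=\infty$ affect neither condition. For the others put $y=T/(mr)$ and $q=p/r\ge1$. Then
$$m\psi=\min\{\sqrt m,\ 1+y^{-1}\log(1+\sqrt{qy})\},$$
and (ii) says that $\log(eq)=O(y)$.

If $\log(1+\sqrt{qy})=O(y)$, then $\log(1+\sqrt y)=O(y)$, so $y\ge y_0$ for some $y_0>0$. Hence $\log(eq)=O(\log(1+\sqrt{qy_0}))=O(y)$. Conversely, if $\log(eq)=O(y)$, then $y$ is bounded away from zero and $\log(1+\sqrt{qy})\le\sqrt y+\frac12\log q=O(y)$. ∎

**Proof of Theorem 3.4.** We use Lemma 5.2 with $T=m$ and $k=0$, shifting the responses as in the proof of Theorem 3.1. For any $\beta$, it bounds by $\sqrt{2\nu}$ the total variation distance between the historical law with coefficient $\beta$ and the $\pi$-mixture of the historical laws with coefficient $\beta+\Delta$.

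(i) The prior $\pi$ is symmetric. Under both $\mathbb P_{\beta^1-\Delta,\beta^1,0}$ and $\mathbb P_{\beta^1}$, the monitoring data are independent of the history and have the same law, which does not involve $\Delta$. Therefore
$$\int\mathbb P_{\beta^1-\Delta,\beta^1,0}[\hat k<\infty]\,d\pi(\Delta)\le\mathbb P_{\beta^1}[\hat k<\infty]+\sqrt{2\nu}\le\alpha+\sqrt{2\nu}.$$
For an invariant rule the power depends on $(\beta^0,\beta^1)$ only through $\Delta$, which gives the second assertion.

(ii) Place $\pi$ on the $p-s$ coordinates outside $\mathcal A^0$. The event $E=\{\hat{\mathcal A}\subseteq\mathcal A^0,\ \hat k<\infty\}$ is determined by the history and by $(Y_i,X_{i,\mathcal A^0})_{i>m}$.

When the monitoring coefficient is $\beta^0+\Delta$, the law of this last sequence is the same for every $\Delta$ in the support of $\pi$. Indeed, $X_i^\top\Delta$ is $\mathcal N(0,\delta^2)$ and independent of $X_{i,\mathcal A^0}$. Therefore
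$$\int\mathbb P_{\beta^0,\beta^0+\Delta,0}[E]\,d\pi(\Delta)\le\int\mathbb P_{\beta^0+\Delta}[E]\,d\pi(\Delta)+\sqrt{2\nu}\le\alpha+\sqrt{2\nu}.$$
Adding $\mathbb P_{\beta^0}[\hat{\mathcal A}\not\subseteq\mathcal A^0]\le\eta$ completes the proof. ∎
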